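# Which In-domain Disturbances Can Saturated Boundary Control Reject? An Exact Criterion for Hyperbolic Systems without Exponentially Growing Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear 1D system of conservation laws with a saturated boundary actuator is subjected to a persistent in-domain disturbance, bounded in $H^1$ and otherwise arbitrary. The plant is assumed to be stabilizable (uniform Hautus condition) and to have no exponentially growing mode. We define a resonance index $\mathcal R$, which compares the work that the disturbance and the actuator can do on undamped waves. Starting from rest, the state can be kept bounded by inputs uniformly inside the saturation limits if and only if $\mathcal R<1$, and a causal boundary feedback then achieves this. If $\mathcal R>1$, no input does. For passive plants, one explicit static nonlinear feedback, independent of the speeds and of the disturbance, gives a global input-to-state stability estimate in $H^1$ exactly when $\mathcal R<1$. Saturated linear gains do not have this property in general. A formula for the critical disturbance amplitude follows.

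---

Channels, pipelines, transmission lines and networks of strings are described by hyperbolic equations and are usually actuated at their ends [2]. Their actuators saturate, while disturbances act along the whole domain and need not fade. A designer therefore needs to know which disturbances a given actuator can withstand, and with which feedback.

Shreim, Ferrante and Prieur [1] design a saturated linear boundary gain through matrix inequalities and obtain an input-to-state stability (ISS) estimate in $L^2$. Their global sector condition also covers the zero input, so their inequalities force the open loop to be exponentially stable. Such a plant has a bounded response even with the actuator switched off. The size of the actuator becomes decisive for lossless lines, conservative networks and storage loops, which may have infinitely many undamped modes.

Saturated stabilization of such systems without disturbances is treated in [3], [4], [5], and regional results for unstable plants are in [6]. Saturation can destroy uniform decay in the energy norm [7], [8]. Robustness estimates are given in [7], [9] for collocated systems and in [8] for a string with boundary perturbations. Recent work includes output regulation under saturation [11] and $H^1$-ISS under unsaturated feedback [12]. The closest result is that of Marx [10], who proves semi-uniform ISS for impedance passive systems with disturbances in the feedback channel.

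In finite dimension, the stabilization and finite-gain theories are due to [13] and [14]. Wang, Saberi, Grip and Stoorvogel [15] reject sustained disturbances that have no large resonant component. For a periodically forced oscillator, the exact amount of bounded damping needed was found by Frederickson and Lazer [16]. To our knowledge, the exact limit has not been determined for hyperbolic systems with general time-dependent disturbances.

We determine this limit for the plants of [1] that are stabilizable and have no exponentially growing mode, and for disturbances bounded in $H^1$. Incommensurate speeds and Jordan blocks are allowed.

- Theorem 1 identifies the infimal actuator size that keeps the state bounded from rest. Knowing the future of the disturbance does not reduce it.
- Theorem 2 shows that, for passive plants, a single static feedback reaches this limit from every compatible $H^1$ initial state. It rejects every disturbance that any input can reject with a margin.

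The criterion is of Landesman–Lazer type [16], [17], and the separation of resonant and nonresonant forcing is in the spirit of [15]. Using a Sobolev bound to pass from $L^2$ observability to $L^1$ dissipation is a known device [18], [10]. Under a persistent disturbance, however, no such bound is available a priori. The main new step is to obtain it together with the energy bound, by choosing a feedback that approaches the saturation level slowly.

Section I states the problem and Section II treats well-posedness. Section III proves the criterion and designs the feedback. Section IV computes a critical amplitude and gives two counterexamples.

### Notation

The symbols $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ denote the Euclidean, sum and maximum norms. The spaces $L^2$ and $H^1$ are taken on $(0,1)$ unless another interval is shown, and $\langle\cdot,\cdot\rangle$ is the $L^2$ inner product. For a signal $g$ on $\mathbb R$, put $\|g\|_\infty=\sup|g|$ and $\|g\|_{\rm ul}=\sup_t\|g\|_{H^1(t,t+1)}$. If $g$ is continuous and almost periodic, $\operatorname{mean}g$ is the limit of $\frac1T\int_t^{t+T}g$ as $T\to\infty$, which is uniform in $t$.

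Let $\mathcal M$ be the convolution algebra of finite complex measures on $[0,\infty)$, with the total variation norm. Measures are identified with their Laplace transforms, and their action on signals is written $*$. This action is bounded for $\|\cdot\|_\infty$ and for $\|\cdot\|_{\rm ul}$.

Positive constants $c,C$ may change from line to line. They may depend on the plant, the design parameters and the class $\mathcal D$ below, but not on $t$, $X_0$ or $d\in\mathcal D$.

## I. Problem Statement

### A. Problem setup

As in [1], consider

$$
\begin{aligned}
&X_t(t,z)+\Lambda X_z(t,z)=Nd(t,z), && t>0,\ z\in(0,1),\\
&X(t,0)=HX(t,1)+B\sigma(u(t)), && X(0,\cdot)=X_0,
\end{aligned}\tag{1}
$$

with output $y=X(\cdot,1)$. Here $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)>0$, $H\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$ and $N\in\mathbb R^{n\times q}$. The saturation levels are absorbed in the columns of $B$, so that $\sigma(u)_j=\max(-1,\min(1,u_j))$. Set

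$$
\tau_i=1/\lambda_i,\qquad (Dx)_i(t)=x_i(t-\tau_i),\qquad E(s)=\operatorname{diag}(e^{-s\tau_i}),\qquad Q(s)=I-HE(s).
$$

**Assumption 1.**

(a) $\det Q(s)\ne0$ for $\operatorname{Re}s>0$.

(b) There is $c>0$ such that $|Q(s)^*v|+|B^\top v|\ge c|v|$ for all $v\in\mathbb C^n$ and $\operatorname{Re}s\ge0$.

Item (a) excludes exponentially growing modes. Item (b) is the uniform Hautus condition. It holds if $(I-(H+BK)E(s))^{-1}$ is bounded on $\operatorname{Re}s\ge0$ for some gain $K$, and in particular if $B$ has rank $n$.

### B. Notion of solution

Extend $d$ by zero to $t<0$. The response of the transport equation with zero initial and inflow data, and its outflow, are

$$
Z_i(t,z)=\int_0^{\tau_iz}(Nd)_i(t-s,z-\lambda_is)\,ds,\qquad f=Z(\cdot,1).
$$

**Definition 1.** The solution of (1) is $X_i(t,z)=x_i(t-\tau_iz)+Z_i(t,z)$, where $x$ is locally square integrable, $x_i(-\tau_iz)=X_{0,i}(z)$ for $z\in(0,1)$, and

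$$
x=Hy+B\sigma(u),\qquad y=Dx+f\qquad\text{for a.e. }t\ge0.\tag{2}
$$

Put $\|d\|_*=\operatorname{ess\,sup}_{t\ge0}\|d(t)\|_{H^1}$. A *disturbance class* is a nonempty set $\mathcal D$ of disturbances on which $\|\cdot\|_*$ is bounded. It may consist of a single disturbance. The bound may be arbitrarily large, and no regularity in time is required.

**Definition 2.** A class $\mathcal D$ is *rejectable at level* $\theta\in(0,1]$ if there is $C$ with the following property. For each $d\in\mathcal D$, some input with $|u(t)|_\infty\le\theta$ gives $\sup_t\|X(t)\|_{L^2}\le C$ from $X_0=0$.

In this definition $u$ may depend on the whole of $d$, including its future.

**Problem 1.** Determine the rejectable classes. Design a static feedback from $y$ to $u$ such that, for some $\nu,\gamma>0$ and some nondecreasing function $\kappa$,

$$
\|X(t)\|_{H^1}\le\kappa(\|X_0\|_{H^1})\,e^{-\nu t}\|X_0\|_{H^1}+\gamma\|d\|_*\tag{3}
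$$

for all $t\ge0$, all $d\in\mathcal D$ and all compatible $X_0\in H^1$. Compatible means that $X_0$ satisfies the closed-loop boundary condition.

## II. Well-posedness of the Closed-Loop System

For a signal $x$, define $[x]_t^2=\sum_i\int_{t-\tau_i}^t|x_i(s)|^2ds$. Then

$$
\tfrac{d}{dt}[x]_t^2=|x(t)|^2-|Dx(t)|^2 .\tag{4}
$$

By Definition 1, $[x]_t$ is equivalent to $\|X(t)-Z(t)\|_{L^2}$, and $[x']_t$ is equivalent to $\|\partial_z(X-Z)(t)\|_{L^2}$.

**Lemma 1.** For all $t\ge0$,

$$
\|Z(t)\|_{H^1}+\|f\|_{\rm ul}\le C\|d\|_*,\qquad
\|Z(t)\|_{L^2}^2+\int_0^t|f|^2\le C\int_0^t\|d(s)\|_{L^2}^2\,ds .
$$

*Proof.* The bounds without derivatives follow from the Cauchy–Schwarz inequality and Fubini's theorem. With $h=(Nd)_i$,

$$
\begin{aligned}
\partial_zZ_i(t,z)&=\tau_ih(t-\tau_iz,0)+\int_0^{\tau_iz}h_z(t-s,z-\lambda_is)\,ds,\\
f_i'(t)&=h(t,1)-h(t-\tau_i,0)-\lambda_i\int_0^{\tau_i}h_z(t-s,1-\lambda_is)\,ds .
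\end{aligned}
$$

These formulas hold for smooth $h$ and extend by density to $h\in L^2_{\rm loc}(\mathbb R;H^1)$. The traces are bounded by $C\|d\|_*$, and the integrals are estimated as before. ∎

**Proposition 1.** Let $X_0\in L^2$ and $d\in L^2_{\rm loc}([0,\infty);L^2)$. System (1) has a unique solution for every measurable input and for every globally Lipschitz static feedback. In the second case, if $\|d\|_*<\infty$ and $X_0\in H^1$ is compatible, then $x$ is locally $H^1$ and $X(t)\in H^1$ for all $t$.

*Proof.* Equation (2) determines $x$ on successive intervals of length $\min_i\tau_i$. Composition with a Lipschitz map preserves local $L^2$ and $H^1$ regularity. Since $f(0)=0$, compatibility means that $x$ has no jump at $0$. Lemma 1 completes the proof. ∎

## III. Stability Analysis and Control Design

Assumption 1 is in force throughout this section. By the Appendix, there are real $\alpha\in\mathcal M^{n\times n}$ and $\beta\in\mathcal M^{m\times n}$ with

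$$
Q\alpha+B\beta=I.\tag{5}
$$

### A. Necessary Conditions

Let $\Omega=\{\omega\in\mathbb R:\det Q(i\omega)=0\}$. The space $\mathcal V$ of *resonant waves* is the real span of the real and imaginary parts of the functions $ve^{i\omega t}$, where $\omega\in\Omega$ and $Q(i\omega)^*v=0$. Equivalently, $\mathcal V$ consists of the real trigonometric polynomials $\varphi$ with $H^\top\varphi=D\varphi$. To each $\varphi\in\mathcal V$ we associate

$$
\Phi_i(t,z)=\tau_i\varphi_i(t-\tau_iz).
$$

Every solution of the transport equation satisfies

$$
\tfrac d{dt}\langle\Phi,X\rangle=\varphi^\top\big(X(t,0)-HX(t,1)\big)+\langle N^\top\Phi,d\rangle .\tag{6}
$$

This follows by integration by parts for smooth $x$ and $d$, and by density in general. For (1), the first term on the right is $\varphi^\top B\sigma(u)$. The largest average values of the two terms are therefore

$$
J(\varphi)=\operatorname{mean}|B^\top\varphi|_1,\qquad
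J_{\mathcal D}(\varphi)=\lim_{T\to\infty}\ \sup_{d\in\mathcal D,\ t\ge0}\ \frac1T\Big|\int_t^{t+T}\langle N^\top\Phi(s),d(s)\rangle\,ds\Big| .
$$

The limit exists by subadditivity.

If $Q(i\omega)^*v=0$, then (5) gives $v=\beta(i\omega)^*B^\top v$. Hence $\varphi(t)=\int\beta(ds)^\top B^\top\varphi(t+s)$, and

$$
\operatorname{mean}|\varphi|\le C\,J(\varphi)\qquad\text{for all }\varphi\in\mathcal V.\tag{7}
$$

In particular, $J(\varphi)>0$ when $\varphi\neq0$.

**Definition 3.** The *resonance index* of $\mathcal D$ is

$$
\mathcal R(\mathcal D)=\sup_{\varphi\in\mathcal V\setminus\{0\}}\frac{J_{\mathcal D}(\varphi)}{J(\varphi)},
$$

with $\mathcal R(\mathcal D)=0$ if $\mathcal V=\{0\}$.

**Proposition 2.** If $\mathcal D$ is rejectable at level $\theta$, then $\mathcal R(\mathcal D)\le\theta$.

*Proof.* Integrating (6) along the bounded solutions gives

$$
\Big|\int_t^{t+T}\langle N^\top\Phi,d\rangle\Big|\le\theta\int_t^{t+T}|B^\top\varphi|_1+2C\sup_s\|\Phi(s)\|_{L^2}.
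$$

Divide by $T$, take the supremum over $d$ and $t$, and let $T\to\infty$. ∎

### B. Sufficient Conditions

The first lemma shows that, for a smoothed forcing, only finitely many resonances need a control of appreciable size. Let $P_\omega$ be the orthogonal projection onto $\ker Q(i\omega)^*$.

**Lemma 2.** Let $\rho\in L^1(0,\infty)$ be real and let $\varepsilon>0$. There is a finite set $\Omega_0=-\Omega_0\subset\Omega$ with the following property. For each $\varepsilon'>0$ there are real $Y,R\in\mathcal M^{n\times n}$ such that $\rho I=QY+R$ and

$$
\|R*p\|_\infty\le\varepsilon\|p\|_\infty+\varepsilon'\sum_{\omega\in\Omega_0}\sup_{t\ge0}\Big|\int_0^te^{-i\omega s}P_\omega p(s)\,ds\Big|\tag{8}
$$

for every bounded real signal $p$ that vanishes for $t<0$.

*Proof.* Let $\Delta=\det Q$. For $j\in\mathbb N$, list its zeros $i\omega_1,\dots,i\omega_\ell$ in $i[-j,j]$ with multiplicity, and put

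$$
\Delta_j(s)=\Delta(s)\prod_{l=1}^\ell\frac{s+1}{s-i\omega_l}.
$$

If the transform of a compactly supported measure $a$ vanishes at $i\omega$, its quotient by $s-i\omega$ is the transform of the bounded, compactly supported function $t\mapsto\int_{[0,t]}e^{i\omega(t-s)}a(ds)$. By induction, $\Delta_j\in\mathcal M$, and it has a unit atom at $0$.

Since $(s-i\omega)/(s+1)\in\mathcal M$, the ideals $\Delta_jL^1(0,\infty)$ increase with $j$. Their union contains the functions $\Delta_j/(s+1)$. The supports of these functions reach $0$, and by Assumption 1(a) their transforms have no common zero in $\operatorname{Re}s\ge0$. By Nyman's theorem (see the Appendix), the union is dense. Thus, for some $j$,

$$
\rho=\Delta_jh+\rho_0,\qquad h\in L^1(0,\infty),\quad\|\rho_0\|_{\mathcal M}\le\varepsilon/2 .
$$

Set $\Omega_0=\Omega\cap[-j,j]$.

For $\mu>0$, the measures $\chi_l=\mu/(s-i\omega_l+\mu)$ have norm one. The identity $1=\prod_l(1-\chi_l)+\sum_l\chi_l\prod_{l'<l}(1-\chi_{l'})$ gives $\Delta_jh=\Delta h_0+\sum_lh_l\chi_l$, where

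$$
h_0=h\prod_l\frac{s+1}{s-i\omega_l+\mu},\qquad h_l=\Delta_jh\prod_{l'<l}(1-\chi_{l'}).
$$

All of these belong to $\mathcal M$, and the norms of $h_1,\dots,h_\ell$ are bounded independently of $\mu$.

The range of $Q(i\omega_l)$ is $\ker P_{\omega_l}$, so $I=P_{\omega_l}+Q(i\omega_l)S_l$ for some matrix $S_l$. Then $\rho I=QY+R$ with

$$
Y=h_0\operatorname{adj}Q+\sum_lh_l\chi_lS_l,\qquad
R=\rho_0I+\sum_lh_l\chi_l\big(P_{\omega_l}+(Q(i\omega_l)-Q)S_l\big).
$$

Now $\chi_l=\mu(1-\chi_l)/(s-i\omega_l)$, and $(Q(i\omega_l)-Q)/(s-i\omega_l)$ is a fixed element of $\mathcal M^{n\times n}$. Consequently

$$
\|\chi_l(Q(i\omega_l)-Q)\|_{\mathcal M}\le C\mu,\qquad
\|\chi_l*P_{\omega_l}p\|_\infty\le2\mu\sup_t\Big|\int_0^te^{-i\omega_ls}P_{\omega_l}p(s)\,ds\Big|,
$$

with $C$ independent of $\mu$. For small $\mu$ this gives (8). Finally, replace the measures $Y$ and $R$ by their real parts. ∎

The remaining resonances are handled by an ordinary differential equation. Given $\Omega_0$, let the columns of $W(t)$ be a basis of the resonant waves with frequencies in $\Omega_0$. Put $g=Hf$ and define

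$$
\dot\zeta=W(t)^\top(g+Bv),\qquad v=-\theta_0\,\sigma\big(B^\top W(t)\zeta\big),\qquad\zeta(0)=0.\tag{9}
$$

We set $v=0$ for $t<0$, and $v\equiv0$ if $\Omega_0$ is empty.

**Lemma 3.** If $\theta_0>\mathcal R(\mathcal D)$, then $\sup_t|\zeta(t)|+\|v\|_{\rm ul}\le C$ for all $d\in\mathcal D$.

*Proof.* Applying (6) to $Z$ gives $\frac d{dt}\langle\Phi,Z\rangle=-\varphi^\top g+\langle N^\top\Phi,d\rangle$. Since $Z$ is bounded, the integrand in the definition of $J_{\mathcal D}$ may be replaced by $\varphi^\top g$.

Consider the following two functions of a constant vector $\xi$:

$$
\sup_{d,t}\frac1T\Big|\int_t^{t+T}g^\top W\xi\Big|,\qquad\inf_t\frac1T\int_t^{t+T}|B^\top W\xi|_1 .
$$

They are Lipschitz uniformly in $T$. Hence they converge to $J_{\mathcal D}(W\xi)$ and $J(W\xi)$ uniformly on the unit sphere, where $J(W\xi)$ has a positive minimum. There are thus $T,c>0$ such that

$$
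\int_t^{t+T}\big(g^\top W\xi-\theta_0|B^\top W\xi|_1\big)\le-c|\xi|\qquad\text{for all }\xi,\ t\ge0,\ d\in\mathcal D .
$$

Since $s\sigma(s)\ge|s|-1$,

$$
\tfrac12\tfrac d{dt}|\zeta|^2\le g^\top W\zeta-\theta_0|B^\top W\zeta|_1+m\theta_0 .
$$

Integrate over $[t,t+T]$. As $|\dot\zeta|\le C$, freezing $\zeta$ at $\zeta(t)$ on the right causes a bounded error. Therefore

$$
|\zeta(t+T)|^2\le|\zeta(t)|^2-2c|\zeta(t)|+C .
$$

It follows that $\zeta$ is uniformly bounded. Then $v$ is bounded and uniformly Lipschitz on $\mathbb R$. ∎

**Theorem 1.** *Let Assumption 1 hold, let $\mathcal D$ be a disturbance class, and let $\theta\in(0,1]$.*

1. *If $\theta<\mathcal R(\mathcal D)$, then $\mathcal D$ is not rejectable at level $\theta$.*
2. *If $\theta>\mathcal R(\mathcal D)$, there is a causal feedback from $y$ to $u$, depending on $\mathcal D$ but not on $d$, such that $|u(t)|_\infty\le\theta$ and $\|X(t)\|_{H^1}\le C$ for $X_0=0$, all $d\in\mathcal D$ and all $t\ge0$.*

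*In particular, $\mathcal D$ is rejectable at some level $\theta<1$ if and only if $\mathcal R(\mathcal D)<1$.*

*Proof.* Item 1 is Proposition 2. For item 2, fix $\theta_0\in(\mathcal R(\mathcal D),\theta)$ and $\eta>0$ with $3\eta\|\beta\|_{\mathcal M}\le\theta-\theta_0$. We make three choices, in this order.

First, by Lemma 1 the signals $g$ are uniformly bounded and uniformly $\frac12$-Hölder on $\mathbb R$. Choose a probability density $\rho$, supported in a short interval starting at $0$, such that $\|g-\rho*g\|_\infty\le\eta$ for all $d\in\mathcal D$.

Second, the signal $p=g+Bv$, with $v$ from (9), has a bound that does not depend on $\Omega_0$. Choose $\varepsilon$ so that $\varepsilon\|p\|_\infty\le\eta$, and take $\Omega_0$ from Lemma 2.

Third, the components of the integrals in (8) are fixed linear combinations of those of $\zeta$. By Lemma 3, we can choose $\varepsilon'$ so that $\|R*p\|_\infty\le2\eta$ for all $d\in\mathcal D$.

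Now define

$$
r=R*p+g-\rho*g,\qquad u=\rho*v-\beta*r .\tag{10}
$$

Then $\|r\|_\infty\le3\eta$, so $|u|_\infty\le\theta$ and $\sigma(u)=u$. From $\rho I=QY+R$ and (5),

$$
g+Bu=\rho*p+(g-\rho*g)-B\beta*r=Q*(Y*p+\alpha*r).
$$

For $X_0=0$, equation (2) reads $Q*x=g+Bu$, with all signals zero for $t<0$. By uniqueness, $x=Y*p+\alpha*r$. Lemmas 1 and 3 then give $\|x\|_{\rm ul}\le C$, hence the $H^1$ bound.

Finally, $g=H\big(y-D(Hy+Bu)\big)$ is known from the current output and from strictly delayed values of $y$ and $u$. So (9)–(10) is a well-posed causal output feedback. ∎

Define the critical amplitude

$$
\delta^*=\inf_{\varphi\in\mathcal V\setminus\{0\}}\frac{\operatorname{mean}|B^\top\varphi|_1}{\operatorname{mean}\int_0^1|N^\top\Phi(\cdot,z)|_1\,dz}.\tag{11}
$$

An empty infimum, or a quotient with zero denominator, counts as $+\infty$. By (7), $\delta^*>0$.

**Corollary 1.** *Let Assumption 1 hold. If $\delta<\delta^*$, every disturbance class with $|d(t,z)|_\infty\le\delta$ has index less than one. If $\delta>\delta^*$, there is a smooth $d$ with bounded derivatives and $|d(t,z)|_\infty\le\delta$ such that $\liminf_{t\to\infty}\|X(t)\|_{L^2}/t>0$ for every input and every $X_0$.*

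*Proof.* In the first case $\mathcal R\le\delta/\delta^*$. In the second, take $\varphi$ whose quotient in (11) is less than $\delta$, and put $d=\delta\tanh(\ell N^\top\Phi)$ componentwise. Since $s\tanh(\ell s)\ge|s|-1/\ell$, we have $\operatorname{mean}\langle N^\top\Phi,d\rangle>J(\varphi)$ for large $\ell$. By (6), $\langle\Phi,X\rangle$ grows at least linearly, whatever the input. ∎

**Remark 1.** Assumption 1(a) cannot be dropped. Suppose that $v^*Q(s_0)=0$ with $v\ne0$ and $\operatorname{Re}s_0>0$. The functional $L(X)=\sum_i\bar v_i\tau_i\int_0^1e^{s_0\tau_iz}X_i\,dz$ then obeys $\frac d{dt}L(X)=s_0L(X)+v^*B\sigma(u)+L(Nd)$. If $N$ has rank $n$, a sufficiently large pulse makes $L(X)$ diverge for every input, although a pulse has index zero.

### C. Control Design

The controller of Theorem 1 is dynamic and is tuned to $\mathcal D$. Neither feature is needed when the plant is *passive*, that is, when

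$$
H^\top\Pi H\le\Pi\quad\text{for some diagonal }\Pi>0.\tag{12}
$$

Condition (12) includes lossless plants and implies Assumption 1(a). The inequalities of [1] imply its strict form. Choose $k>0$ with $k\|B^\top\Pi B\|\le1$, and apply the following law componentwise:

$$
u=-\psi\big(kB^\top\Pi H\,X(t,1)\big),\qquad\psi(s)=\operatorname{sign}(s)\Big(1-(1+4|s|)^{-1/4}\Big).\tag{13}
$$

It does not involve $\Lambda$, $N$ or $\mathcal D$. We have $|\psi|<1$, $\psi(\pm\infty)=\pm1$ and $\psi'(s)=(1+4|s|)^{-5/4}$.

The change of variable $X\mapsto\Pi^{1/2}X$ preserves Assumption 1 and the index. We therefore take $\Pi=I$ in the proofs. Define

$$
G=\begin{pmatrix}(I-H^\top H)^{1/2}\\ B^\top H\end{pmatrix},\qquad A_\Gamma=(I-kB\Gamma B^\top)H .
$$

Let $\Gamma$ be diagonal with $aI\le\Gamma\le I$ and $a\in[0,1]$. For $v\in\mathbb C^n$ and $b=B^\top Hv$,

$$
|A_\Gamma v|^2=|Hv|^2-2k\,b^*\Gamma b+k^2|B\Gamma b|^2 .
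$$

The last term is at most $k\,b^*\Gamma b$. Hence

$$
a\min(k,1)\,|Gv|^2\le|v|^2-|A_\Gamma v|^2\le(1+2k)|Gv|^2 .\tag{14}
$$

The closed loop is $x=F(Dx+f)$, where $F(y)=Hy-B\psi(kB^\top Hy)$. By the mean value theorem,

$$
F(y)-F(\tilde y)=A_\Gamma(y-\tilde y),\qquad c\,(1+|y|+|\tilde y|)^{-5/4}I\le\Gamma\le I .\tag{15}
$$

The derivative $F'(y)$ has the same form, with $\tilde y=y$.

**Lemma 4.** Under (12), there is $T>0$ such that every solution of $x=HDx+h$ on $[t,t+T]$ satisfies

$$
[x]_t^2\le C\int_t^{t+T}\big(|GDx|^2+|h|^2\big).
$$

*Proof.* Let $A=A_I$. We first show that $(I-AE(s))^{-1}$ exists and is bounded on $\operatorname{Re}s\ge0$. Otherwise there are points $s_j$ in this half-plane and unit vectors $v_j$ with $v_j-AE(s_j)v_j\to0$. By (14), $GE(s_j)v_j\to0$. It follows that $Q(s_j)v_j\to0$ and $B^\top v_j\to0$. Since $HE(s_j)$ is a contraction,

$$
|Q(s_j)^*v_j|^2\le2\operatorname{Re}\,v_j^*Q(s_j)v_j\to0 .
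$$

This contradicts Assumption 1(b).

By the Paley–Wiener theorem and causality, the solutions of $w=ADw+\tilde h$ therefore satisfy

$$
\int_t^{t'}|w|^2\le C\Big([w]_t^2+\int_t^{t'}|\tilde h|^2\Big),\tag{16}
$$

with $C$ independent of $t'>t$.

Let $\bar x=AD\bar x$ have the same history as $x$ at time $t$. By (4) and (14), $[\bar x]_s$ is nonincreasing, and (16) gives $\int_t^\infty[\bar x]_s^2ds\le C[x]_t^2$. So $[\bar x]_{t+T}^2\le\frac12[x]_t^2$ for some fixed $T$. The upper bound in (14) then yields

$$
\tfrac12[x]_t^2\le(1+2k)\int_t^{t+T}|GD\bar x|^2 .
$$

To conclude, apply (16) to $w=x-\bar x$, which has zero history and forcing $\tilde h=h+kBB^\top HDx$. ∎

This $T$ is fixed from now on.

**Lemma 5.** Assume (12). Let $x=A_{\Gamma(s)}(Dx+h)$ on $[t,t+T]$, where $\Gamma$ is measurable and diagonal, and $aI\le\Gamma\le I$ with $a\in[0,1]$. Then

$$
[x]_{t+T}\le(1-ca)[x]_t+C\|h\|_{L^2(t,t+T)},\qquad[x]_s\le[x]_t+C\|h\|_{L^2(t,s)}\quad(t\le s\le t+T).
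$$

The constants $c\in(0,1)$ and $C$ do not depend on $\Gamma$ or $a$.

*Proof.* By linearity, the history and the forcing can be treated separately. With zero history, $\|A_\Gamma\|\le1$ and finitely many steps of length $\min_i\tau_i$ give $\|x\|_{L^2(t,s)}\le C\|h\|_{L^2(t,s)}$.

With $h=0$, (4) and (14) give $\frac d{ds}[x]_s^2\le-a\min(k,1)|GDx|^2$. Moreover $x=HDx-kB\Gamma B^\top HDx$, so Lemma 4 gives $[x]_t^2\le C\int_t^{t+T}|GDx|^2$. Both claims follow. ∎

The next proposition is the central estimate. The damping rates of the state and of its derivative both degenerate at large amplitude. The exponent in (13) makes this degeneration slow enough for the two estimates to close together.

**Proposition 3.** Assume (12) and $\mathcal R(\mathcal D)<1$. Let $X_0\in H^1$ be compatible, with $\|X_0\|_{H^1}\le r$, and let $d\in\mathcal D$. Under (13),

$$
|y(t)|\le C(1+r)^{3/2}\ \text{ for }t\ge0,\qquad|y(t)|\le C\ \text{ for }t\ge C(1+r)^2 .
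$$

*Proof.* Fix $\theta\in(\mathcal R(\mathcal D),1)$. Theorem 1 provides a comparison solution $(x^\circ,y^\circ,u^\circ)$ for the same $d$. It has zero history and satisfies $|u^\circ|_\infty\le\theta$ and $\|x^\circ\|_{\rm ul}+\|y^\circ\|_{\rm ul}\le C$. The difference $w=x-x^\circ$ obeys

$$
w=HDw+B(u-u^\circ),\qquad y=Dw+y^\circ,\qquad|u-u^\circ|_\infty\le2 .\tag{17}
$$

For $t\ge0$ put

$$
M=1+\sup_{[t,t+T]}|Dw|,\qquad V(t)=\max\big(1,\ [w]_t^2,\ [x']_t\big).
$$

*Step 1: energy.* Let $b=B^\top HDw$ and $\eta=(1-\theta)/2$. Since $y^\circ$ is bounded, there is a constant such that, whenever $|b_j|$ exceeds it, $u_j$ has the sign of $-b_j$ and $|u_j|\ge\theta+\eta$. Hence $b_j(u_j-u_j^\circ)\le-\eta|b_j|+C$ in all cases. By (4), (17) and the inequality $s^2\ge2\eta s-\eta^2$,

$$
\tfrac d{ds}[w]_s^2=-\big|(I-H^\top H)^{1/2}Dw\big|^2+2b^\top(u-u^\circ)+|B(u-u^\circ)|^2\le-2\eta|GDw|+C .
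$$

Lemma 4, applied to (17), gives $[w]_t^2\le CM\int_t^{t+T}|GDw|+C$. Therefore

$$
[w]_{t+T}^2\le(1-cM^{-1})[w]_t^2+C .\tag{18}
$$

*Step 2: derivative.* Differentiating $x=F(Dx+f)$ gives $x'=A_\Gamma(Dx'+f')$. On $[t,t+T]$ we have $|y|\le CM$, so $\Gamma\ge cM^{-5/4}I$. Lemmas 1 and 5 yield

$$
[x']_{t+T}\le(1-cM^{-5/4})[x']_t+C .\tag{19}
$$

*Step 3: amplitude.* Finitely many steps in (17) give $M\le C\big(1+\max_i\sup_{[t-\tau_i,t]}|w_i|\big)$. The one-dimensional interpolation inequality gives

$$
\sup_{[t-\tau_i,t]}|w_i|^2\le\tau_i^{-1}[w]_t^2+2[w]_t[w']_t .
$$

Since $[w']_t\le[x']_t+C$, we obtain

$$
M\le C\,V(t)^{3/4}.\tag{20}
$$

*Step 4: closing the estimates.* Insert (20) in (18) and (19), taking $c\le1$. Because $\frac34\cdot\frac54=\frac{15}{16}<1$,

$$
V(t+T)\le V(t)-c\,V(t)^{1/16}+C .
$$

Thus $V$ drops by at least one per step while it exceeds a fixed constant, and otherwise rises by at most $C$. By induction, $V(jT)\le\max(V(0)-j,\,C)$ for all $j\in\mathbb N$. Finally $V(0)\le C(1+r)^2$, and (20) bounds $y$ on each interval $[jT,(j+1)T]$. ∎

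**Theorem 2.** *Let (12) and Assumption 1(b) hold, and apply the feedback (13). For every disturbance class $\mathcal D$, the estimate (3) holds with some $\kappa,\nu,\gamma$ if and only if $\mathcal R(\mathcal D)<1$. In that case the following also hold.*

1. *For every $d\in\mathcal D$ and every $X_0\in L^2$, the $L^2$ distance between the solution and the solution starting from rest tends to zero.*
2. *For each $r>0$ there are $\kappa_r,\nu_r,\gamma_r>0$ such that*
$$
\|X(t)\|_{L^2}\le\kappa_re^{-\nu_rt}\|X_0\|_{L^2}+\gamma_r\Big(\int_0^t\|d(s)\|_{L^2}^2\,ds\Big)^{1/2}\tag{21}
$$
*for all $t\ge0$, all $d\in\mathcal D$ and all compatible $X_0$ with $\|X_0\|_{H^1}\le r$.*

*Proof.* If (3) holds, then $y$ is uniformly bounded for $X_0=0$. By (13), $|u|_\infty\le\theta$ for some $\theta<1$, and Proposition 2 gives $\mathcal R(\mathcal D)<1$.

Conversely, let $\mathcal R(\mathcal D)<1$ and $r=\|X_0\|_{H^1}$. By (15) with $\tilde y=0$, the signal $x$ solves an equation of the form in Lemma 5 with $h=f$. So does $x'$, with $h=f'$. Hence $S_j=[x]_{jT}+[x']_{jT}$ satisfies

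$$
S_{j+1}\le(1-ca_j)S_j+C\|d\|_*,\qquad a_j=\Big(1+\sup_{[jT,(j+1)T]}|y|\Big)^{-5/4}.
$$

By Proposition 3, there are $\nu>0$, independent of $r$, and $j_r=\lceil C(1+r)^2\rceil$ such that $1-ca_j\le e^{-\nu T}$ whenever $j\ge j_r$ or $r\le1$.

For $r\le1$ it follows that $S_j\le Ce^{-\nu jT}r+C\|d\|_*$. For $r>1$ we have $\|d\|_*\le C\le Cr$, so $S_j\le C(1+j_r)r$ for $j\le j_r$. In both cases

$$
S_j\le C(1+j_r)e^{\nu j_rT}e^{-\nu jT}r+C\|d\|_*\qquad\text{for all }j.
$$

The second inequality of Lemma 5 covers intermediate times, and Lemma 1 gives (3).

For item 2, Proposition 3 bounds $a_j$ below by a positive number $a(r)$. Thus

$$
[x]_{(j+1)T}\le(1-c\,a(r))[x]_{jT}+C\|f\|_{L^2(jT,(j+1)T)}.
$$

Iterating, and using the Cauchy–Schwarz inequality and Lemmas 1 and 5, gives (21).

For item 1, (15) shows that the difference of two solutions with the same $d$ satisfies the equation of Lemma 5 with $h=0$. Its norm $[\,\cdot\,]_t$ is therefore nonincreasing for arbitrary $L^2$ data. By Proposition 3, it decays exponentially when both initial states are compatible and in $H^1$. Such states include $C_c^\infty(0,1)$, which is dense in $L^2$. ∎

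**Remark 2.** Inequality (21) is the estimate sought in [1]. A class that is bounded both in $\|\cdot\|_*$ and in energy has index zero. So (21) holds on all such classes, including for lossless plants.

## IV. Examples

### A. A critical amplitude with incommensurate speeds

Take the example of [1], raise the diagonal entries of $H$ from $0.25$ to $1$, and keep only the first actuator, with level $0.3$:

$$
\Lambda=\begin{pmatrix}1&0\\0&\sqrt2\end{pmatrix},\quad H=\begin{pmatrix}1&0\\-1&1\end{pmatrix},\quad B=\begin{pmatrix}0.3\\0\end{pmatrix},\quad N=\begin{pmatrix}1\\1\end{pmatrix}.
$$

Let $\tau=1/\sqrt2$. Then $\det Q=(1-e^{-s})(1-e^{-\tau s})$. Two minors of $(Q\ \ B)$ have moduli $0.3|e^{-s}|$ and $0.3|1-e^{-\tau s}|$, whose sum is bounded below on $\operatorname{Re}s\ge0$. So Assumption 1 holds. The plant is not passive, because $H$ is a Jordan block with eigenvalue one.

The resonant waves are the trigonometric polynomials for which $\varphi_2(t)=\varphi_1(t)-\varphi_1(t-1)$ and $\varphi_2$ is $\tau$-periodic. For them,

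$$
N^\top\Phi=\varphi_1(t-z)+\tau\varphi_1(t-\tau z)-\tau\varphi_1(t-1-\tau z).
$$

The denominator in (11) is thus at most $(1+2\tau)\operatorname{mean}|\varphi_1|$. This bound is approached when $\varphi_1$ is a $\tau$-periodic Fejér kernel of growing degree, because the three shifts are distinct modulo $\tau$ for all but finitely many $z$. Hence

$$
\delta^*=\frac{0.3}{1+\sqrt2}\approx0.124 .
$$

A steady-state balance uses only the constant wave and would predict $0.3$.

### B. Linear gains and rough disturbances

Let $n=m=q=1$, $\Lambda=B=N=1$ and $H=-1$. This plant satisfies the hypotheses of Theorem 2. Its resonant waves are the trigonometric polynomials with $\varphi(t+1)=-\varphi(t)$, and $\delta^*=1$.

**Proposition 4.** For this plant the following hold.

1. For every $K\in\mathbb R$ and $\varepsilon>0$, there is a smooth disturbance with $\|d\|_*<\infty$ and index at most $\varepsilon$ for which the feedback $u=KX(t,1)$ has a solution that is unbounded in $H^1$ and starts from a smooth compatible state.
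2. There is $d\in L^2(0,\infty;L^2)$ for which the solution from rest is unbounded in $L^2$, whatever the input.

*Proof.* For item 1, choose $\bar y$ and $\varrho>0$ such that $\sigma(Ky)$ is constant for $|y-\bar y|\le\varrho$. Let

$$
d(t,z)=d_0+\varepsilon\cos\pi(t-z),\qquad d_0=2\bar y-\sigma(K\bar y).
$$

Resonant waves have zero mean, so $d_0$ does not contribute to the index, which is at most $\varepsilon$. The closed loop reads

$$
y(t+1)=-y(t)+\sigma(Ky(t))+d_0+\varepsilon\cos\pi t .
$$

Choose $X_0\in C_c^\infty(0,1)$ so that $y=\bar y$ near $t=\frac12$. For large $j$ and $|t-\frac12|\le\varrho/(\pi\varepsilon j)$, induction gives

$$
y(t+j)=\bar y+(-1)^{j-1}j\varepsilon\cos\pi t .
$$

Hence $\int_j^{j+1}|y'|^2\ge cj$. Since $y'=Dx'+f'$ and $\|f\|_{\rm ul}<\infty$, we obtain $[x']_j\to\infty$.

For item 2, let $\phi(t+1)=-\phi(t)$, with $\phi(-z)=z^{-2/5}$ for $z\in(0,1)$. Take $d=(1+t)^{-3/4}\phi(t-z)$. Following a characteristic through $j$ reflections gives

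$$
|X(j,z)|\ge4\big((1+j)^{1/4}-1\big)z^{-2/5}-j .
$$

For $j\ge16$ and $z\le j^{-15/8}$, the right side is at least $j$. Thus $\|X(j)\|_{L^2}^2\ge j^{1/8}$. ∎

Item 1 shows that (13) cannot be replaced by a saturated linear gain in Theorem 2. The constant $d_0$ is nonresonant but may exceed $\delta^*$, so this does not settle the behavior of linear gains below the amplitude $\delta^*$. In item 2, Definition 3 would assign the index zero to $d$. The criterion therefore fails for disturbances that are bounded only in $L^2$.

## V. Conclusion

For stabilizable linear conservation laws without exponentially growing modes, and for disturbances bounded in $H^1$, the resonance index is the infimal actuator size that keeps the state bounded from rest. For passive plants, the static law (13) is globally input-to-state stabilizing in $H^1$ on exactly the disturbance classes of index less than one.

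Three questions are not settled here: rejection at the critical level $\theta=\mathcal R$, disturbances that are only bounded and measurable in space, and plants with in-domain coupling terms.

## Appendix: Auxiliary Results

**Corona theorem for almost periodic functions** [19]. Let $\mathcal W\subset\mathcal M$ be the algebra of series $\sum_jc_je^{-st_j}$ with $t_j\ge0$ and $\sum_j|c_j|<\infty$. If $a_1,\dots,a_\ell\in\mathcal W$ and $\inf_{\operatorname{Re}s\ge0}\sum_l|a_l(s)|>0$, then $\sum_la_lb_l=1$ for some $b_l\in\mathcal W$.

*Derivation of (5).* Let $U=(Q\ \ B)$, and let $S_l$ run over the matrices that select $n$ of its columns. Put $a_l=\det(US_l)\in\mathcal W$. By the Cauchy–Binet formula and Assumption 1(b), $\sum_l|a_l|^2=\det(UU^*)$ is bounded below on $\operatorname{Re}s\ge0$. With $b_l$ from the corona theorem, $\sum_lb_lS_l\operatorname{adj}(US_l)$ is a right inverse of $U$. Taking real parts of the measures gives (5).

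**Nyman's theorem** [20], [21, Section 4.7]. An ideal of the convolution algebra $L^1(0,\infty)$ is dense provided that:

- the Laplace transforms of its elements have no common zero in $\operatorname{Re}s\ge0$;
- there is no $a>0$ such that all its elements vanish almost everywhere on $(0,a)$.
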